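# Merit functions of least degree for row sufficient linear complementarity problems and their application to bilinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible Linear Complementarity Problem (LCP) with a row sufficient matrix is solved by any stationary point of a known quartic polynomial on the nonnegative orthant. This paper asks how far the degree, counted jointly in the variables and the right-hand side, can be lowered. We show that a cubic with one additional variable per complementary pair has the same property. On such problems the projected gradient method applied to this cubic converges linearly to a solution from every starting point.

A quadratic merit function that is nonnegative for every right-hand side and represents all solutions can have this property if and only if the matrix is a P-matrix, whatever the number of additional variables. For functions of least-squares-plus-penalty form, we determine the row sufficient matrices that allow degree three without additional variables. The results extend to the General LCP associated with a bilinear program, the lower bounds under a boundedness assumption.

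**Keywords:** Linear complementarity problems, merit functions, box constrained optimization, linear convergence, bilinear programming.

## 1 Introduction

Let $M$, $N$, $R$ and $S$ be matrices of orders $n\times n$, $n\times l$, $m\times n$ and $m\times l$, with $n\ge1$. For given $q\in\mathbb R^n$ and $p\in\mathbb R^m$, the General Linear Complementarity Problem (GLCP) is the system

$$w=q+Mz+Ny,\qquad v=p+Rz+Sy,\qquad z,w,y,v\ge0,\qquad z^Tw=0. \tag{1}$$

The LCP is the case $l=m=0$. We write

$$x=(z,w,y,v),\qquad b=(q,p),\qquad Fx=(w-Mz-Ny,\;v-Rz-Sy),$$

and denote the solution set of (1) by $\mathrm{SOL}(b)$. The vector $b$ is *feasible* if it lies in the polyhedral cone $\mathcal B=\{Fx:x\ge0\}$.

The matrix $M$ is Row Sufficient (RS) if

$$u_i(M^Tu)_i\le0\ \text{ for all } i\quad\Rightarrow\quad u_i(M^Tu)_i=0\ \text{ for all } i. \tag{2}$$

This class contains the positive semi-definite (PSD) matrices and the P-matrices, whose principal minors are all positive [3]. Fernandes, Friedlander, Guedes and Júdice [5] studied the functions

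$$\phi(x)=\|Fx-b\|^2+\Big(\sum_{i=1}^n(z_iw_i)^g\Big)^h,\qquad g,h\ge1,\quad gh>1. \tag{3}$$

They proved that every stationary point of $\phi$ on $x\ge0$ solves (1), provided $R=0$, $M$ is RS and $b$ is feasible. The choice $g=2$, $h=1$ is the Natural Merit Function.

The restriction $gh>1$ removes the only quadratic member of the family, and every polynomial that remains has degree at least four. It is natural to ask whether degree four is forced by the problem or only by the formula. To answer this we allow additional variables and general polyhedral domains.

**Definition.** A *polynomial merit function* for $(M,N,R,S)$ consists of a nonempty polyhedron $\Omega\subseteq\mathbb R^D$, a polynomial $f(X,b)$ and an affine map $\pi(X,b)$ such that, for every $b\in\mathbb R^{n+m}$,

$$f(\cdot,b)\ge0\ \text{ on }\Omega,\qquad \{\pi(X,b):X\in\Omega,\ f(X,b)=0\}=\mathrm{SOL}(b). \tag{4}$$

Its *degree* is the total degree of $f$ in $(X,b)$. It is *exact* if, for every feasible $b$, every stationary (KKT) point of $f(\cdot,b)$ on $\Omega$ is a zero of $f(\cdot,b)$.

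The objects $D$, $\Omega$, $f$ and $\pi$ may depend on the four matrices in any way, but they are fixed before $b$ is given.

Our first result concerns the cubic

$$\begin{aligned}\Phi(x,s)={}&\|w+s-q-M(z+s)-Ny\|^2+\|v-p-R(z+s)-Sy\|^2\\&+\sum_{i=1}^n\big[z_iw_i+s_i^2(1+z_i+w_i+s_i)\big],\qquad x\ge0,\quad s\ge0,\end{aligned} \tag{5}$$

where $s\in\mathbb R^n$. It is exact whenever the Natural Merit Function is, and in particular when $R=0$ and $M$ is RS. In these cases, for feasible $b$, the projected gradient method converges linearly to a solution from any starting point. The solutions may be degenerate and may form an unbounded set. No function of the family (3) has this convergence property.

For the lower bounds we assume that $R=0$ and

$$y\ge0,\quad Sy\ge0\quad\Rightarrow\quad y=0. \tag{6}$$

Condition (6) says that the constraints on $y$ define bounded sets, and it is void for the LCP. Under these assumptions an exact merit function of degree two exists if and only if $M$ is a P-matrix. So three is the least degree for all the other RS matrices.

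Under the same assumptions we also consider functions with the variables and the shape of (3),

$$(Fx-b)^TW(Fx-b)+\psi(x),\qquad x\ge0, \tag{7}$$

where $W$ is a constant symmetric positive definite matrix, $\psi$ is a polynomial and $\pi(x,b)=x$. We characterize the RS matrices that admit an exact cubic of this form. No nonzero skew-symmetric matrix does, and the matrices in the applications of [5] are skew-symmetric.

Polynomial merit functions with simple bounds were studied for the LCP in [6, 12] and for more general problems in [1, 5, 16]. To our knowledge, all those known to be exact for every PSD matrix have degree at least four, and no lower bound on the degree has been given. Minimizing $z^T(q+Mz)$ over the feasible set is a quadratic formulation for RS matrices [3], but its constraints depend on $q$. The implicit Lagrangian [10] and the Fischer–Burmeister merit function [4] are not polynomials. Solodov [15] used a piecewise cubic function, and the terms $z_iw_i^2$ of section 5 are of the same kind as his.

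We repeatedly use Hoffman's theorem [8]: the distance from a point to the solution set of a consistent linear system is at most a constant times its violation of the system.

Section 2 proves the exactness of (5), and section 3 treats the projected gradient method. Quadratic merit functions are the subject of section 4, and functions of the form (7) that of section 5. Section 6 applies the results to bilinear programs and LCPs, and section 7 contains some conclusions.

## 2 Stationary points of the cubic merit function

The function (5) is nonnegative on its domain, and it vanishes exactly when $s=0$ and $x\in\mathrm{SOL}(b)$. Hence it satisfies (4) with $\pi(x,s,b)=x$. Let

$$\hat x=(z+s,w+s,y,v),\qquad r=F\hat x-b,\qquad \xi=2F^Tr=(\alpha,\beta,\gamma),$$

where $\alpha$, $\beta$ and $\gamma$ are the blocks corresponding to $z$, $w$ and $(y,v)$. For functions without the variable $s$ we use the same notation with $\hat x=x$.

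Two facts are needed several times. First, if $b=Fx'$ with $x'\ge0$, then $2\|r\|^2=\xi^T(\hat x-x')$. Therefore

$$b\in\mathcal B,\quad \xi\ge0,\quad \xi^T\hat x=0\quad\Rightarrow\quad r=0. \tag{8}$$

Second, if $R=0$ then $\alpha=-M^T\beta$. If in addition $M$ is RS, then (2) gives

$$\alpha_i\beta_i\ge0\ \text{ for all } i\quad\Rightarrow\quad\alpha_i\beta_i=0\ \text{ for all } i. \tag{9}$$

**Lemma 1** *Let $(x,s)$ be a stationary point of $\Phi$. If $s_i>0$, then $\alpha_i<0$ and $\beta_i<0$. If $s_i=0$, then $\alpha_i,\beta_i\ge0$ and $z_iw_i=\alpha_iz_i=\beta_iw_i=0$.*

**Proof:** The partial derivatives of $\Phi$ with respect to $z_i$, $w_i$ and $s_i$ are

$$\alpha_i+w_i+s_i^2,\qquad \beta_i+z_i+s_i^2,\qquad \alpha_i+\beta_i+2s_i(1+z_i+w_i)+3s_i^2.$$

Each is nonnegative, and is zero if its variable is positive.

Let $s_i>0$. If $z_i>0$, then $\alpha_i=-w_i-s_i^2<0$. If $z_i=0$, then $\beta_i\ge-s_i^2$, and the vanishing of the last derivative gives $\alpha_i\le-2s_i-2s_i^2<0$. By symmetry $\beta_i<0$.

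Let $s_i=0$, so that $\alpha_i+\beta_i\ge0$. If $z_i$ and $w_i$ were both positive, we would have $\alpha_i+\beta_i=-z_i-w_i<0$. If $z_i>0=w_i$, then $\alpha_i=0$ and hence $\beta_i\ge0$. The case $w_i>0=z_i$ is symmetric. If $z_i=w_i=0$, the first two derivatives give $\alpha_i,\beta_i\ge0$. $\square$

**Theorem 1** *The cubic $\Phi$ is exact in each of the following cases:*

*i) $R=0$ and $M$ is a RS matrix;*

*ii) $M,N,R,S$ are any matrices for which the Natural Merit Function is exact.*

**Proof:** Let $b$ be feasible, let $(x,s)$ be stationary and put $I=\{i:s_i>0\}$. Stationarity in $(y,v)$ means that $\gamma\ge0$ and $\gamma^T(y,v)=0$. If $I$ is empty, Lemma 1 and (8) give $z^Tw=0$ and $r=0$, so $\Phi(x,s)=0$. It remains to prove that $I$ is empty.

i) By Lemma 1, $\alpha_i\beta_i\ge0$ for all $i$, with strict inequality on $I$. Hence $I$ is empty by (9).

ii) Suppose that $I$ is not empty. For $t>0$, let $x^t$ be obtained from $x$ by replacing $z_i$ and $w_i$, for $i\in I$, with

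$$z_i^t=\Big(\frac{t\beta_i^2}{2|\alpha_i|}\Big)^{1/3},\qquad w_i^t=\Big(\frac{t\alpha_i^2}{2|\beta_i|}\Big)^{1/3}.$$

Then $2z_i^t(w_i^t)^2=-t\alpha_i$ and $2(z_i^t)^2w_i^t=-t\beta_i$. Consider the Natural Merit Function with right-hand side $b^t=Fx^t-tr$. Its gradient at $x^t$ is zero on the pairs in $I$ and equals $t\xi$ on the other components. By Lemma 1, $x^t$ is a stationary point, and its value is positive.

For small $t$ we have $x^t\ge t\hat x$. Hence $b^t=tb+F(x^t-t\hat x)$ is feasible, which contradicts the hypothesis. $\square$

The proof shows the role of $s$. At a point with $z_i>0=w_i$, the term $z_iw_i$ charges an increase of $w_i$ at first order, so it can block a reduction of the residual. The variable $s_i$ permits the same movement at a cost of second order.

## 3 Solution by the projected gradient method

Write $X=(x,s)\in\mathbb R^D$ and

$$\Phi(X)=\|LX-b\|^2+\sum_{i=1}^n\psi_i(X),$$

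where $LX=F\hat x$ and $\psi_i$ is the $i$-th bracket in (5). Starting from any $X^0\ge0$, let

$$X^{k+1}=\max\{0,\;X^k-t_k\nabla\Phi(X^k)\}, \tag{10}$$

where $t_k$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$\Phi(X^{k+1})\le\Phi(X^k)-\frac1{2t_k}\|X^{k+1}-X^k\|^2. \tag{11}$$

The step is well defined, since (11) holds for $t_k\le1/\Lambda$ when $\Lambda$ is a Lipschitz constant of $\nabla\Phi$ on a ball containing $X^k$ and the trial points.

The level sets of $\Phi$ may be unbounded, so Theorem 1 alone does not imply convergence. The next lemma resolves this difficulty. It is in the spirit of the boundedness theorems for the perceptron method [2] and for products of affine projections [11].

**Lemma 2** *For arbitrary $M,N,R,S$ and $b$, the sequence (10) is bounded.*

**Proof:** By (11) there is a constant $C$ with $\|LX^k\|\le C$ for all $k$. For $U\subseteq\{1,\dots,D\}$, let $d_U(X)$ be the distance from $X$ to the cone

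$$G_U=\{u\ge0:\ Lu=0,\ u_j=0\text{ for }j\notin U\}.$$

By Hoffman's theorem there is $H$ such that, for all $U$ and all $X\ge0$,

$$\|X_{U^c}\|\le d_U(X)\le H\big(\|LX\|+\|X_{U^c}\|\big). \tag{12}$$

Since $G_U$ is a closed convex cone,

$$\|X\|^2-d_U(X)^2=\big(\max\{u^TX:u\in G_U,\ \|u\|\le1\}\big)^2. \tag{13}$$

Define

$$\kappa_D=0,\qquad\kappa_{j-1}=\kappa_j+1+H^2\Big(C+\sqrt{\kappa_j+H^2C^2}\Big)^2,$$

$$V(X)=\|X\|^2+\max_U\big\{\kappa_{|U|}-d_U(X)^2\big\}.$$

Taking for $U$ the whole index set shows that the maximum is at least $-H^2C^2$ at every iterate. It is therefore enough to prove $V(X^{k+1})\le V(X^k)$.

Let $U$ attain the maximum at $X=X^{k+1}$. Then $d_U(X)^2\le\kappa_{|U|}+H^2C^2$. Suppose that $X_j=0$ for some $j\in U$, and put $U'=U\setminus\{j\}$. By (12), $d_{U'}(X)\le H(C+d_U(X))$. Hence

$$\kappa_{|U'|}-d_{U'}(X)^2\ge\kappa_{|U|}+1,$$

which contradicts the choice of $U$.

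So $X_j^{k+1}>0$ for all $j\in U$, and these components are not truncated in (10). The gradients $\nabla\psi_i$ are nonnegative on the orthant. Thus, for $u\in G_U$,

$$u^TX^{k+1}=u^TX^k-t_k\sum_iu^T\nabla\psi_i(X^k)\le u^TX^k.$$

By (13), $V(X^{k+1})\le\|X^k\|^2-d_U(X^k)^2+\kappa_{|U|}\le V(X^k)$. $\square$

For $X\ge0$, let $\varepsilon(X)$ be the distance from $\nabla\Phi(X)$ to the cone $\{u\ge0:u^TX=0\}$. It vanishes exactly at the stationary points.

**Lemma 3** *For arbitrary $M,N,R,S$ and $b$, there are $\tau,\mu>0$ such that $\Phi(X)\le\mu\,\varepsilon(X)^2$ whenever $X\ge0$ and $\Phi(X)\le\tau$.*

**Proof:** Otherwise there is a sequence of points $X\ge0$, whose index we omit, such that $\rho=\Phi(X)^{1/2}$ is positive, $\rho\to0$ and $\varepsilon(X)=o(\rho)$. After passing to a subsequence, there is a set $J$ such that $X_j/\rho\to\infty$ for $j\in J$ and $X_j=O(\rho)$ for $j\notin J$.

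Then $L_JX_J=b+O(\rho)$, so $b$ lies in the range of $L_J$. Hence there are points $\bar X$, not necessarily nonnegative, with

$$L\bar X=b,\qquad\bar X_j=0\ \ (j\notin J),\qquad\|X-\bar X\|=O(\rho).$$

Eventually $X_j\ne\bar X_j$ only where $X_j>0$. Therefore

$$\nabla\Phi(X)^T(X-\bar X)\le\varepsilon(X)\|X-\bar X\|=o(\rho^2). \tag{14}$$

The left-hand side equals $2\|r\|^2+\sum_i\nabla\psi_i(X)^T(X-\bar X)$. Since $s_i\le\rho$, no variable $s_i$ is in $J$. There are two cases for each $i$.

i) Neither $z_i$ nor $w_i$ is in $J$. The $i$-th term is $\nabla\psi_i(X)^TX\ge\psi_i(X)$.

ii) One of them, say $z_i$, is in $J$. Then $w_i\le\rho^2/z_i=o(\rho)$, so $w_i$ is not in $J$. The $i$-th term is

$$(w_i+s_i^2)(z_i-\bar z_i)+w_i\frac{\partial\psi_i}{\partial w_i}+s_i\frac{\partial\psi_i}{\partial s_i}\ \ge\ \psi_i(X)-o(\rho^2),$$

because every monomial of $\psi_i$ contains $w_i$ or $s_i$.

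So the left-hand side of (14) is at least $\rho^2-o(\rho^2)$, a contradiction. $\square$

**Theorem 2** *Suppose that one of the hypotheses of Theorem 1 holds and that $b$ is feasible. For every $X^0\ge0$, the sequence (10) converges to a point $X^*=(x^*,0)$ with $x^*\in\mathrm{SOL}(b)$. Furthermore $\|X^k-X^*\|\le C\vartheta^k$, for constants $C$ and $\vartheta<1$ that depend on the data and on $X^0$.*

**Proof:** By Lemma 2, all iterates and trial points lie in one ball. Let $\Lambda>0$ be a Lipschitz constant of $\nabla\Phi$ on it. Then $t_k\ge\underline t=\min\{1,1/(2\Lambda)\}$. Put $\Delta^k=X^{k+1}-X^k$ and $\Phi_k=\Phi(X^k)$. By (11),

$$\|\Delta^k\|^2\le2(\Phi_k-\Phi_{k+1}), \tag{15}$$

so $\Delta^k\to0$.

The vector $\nabla\Phi(X^k)+\Delta^k/t_k$ is nonnegative and orthogonal to $X^{k+1}$. Hence every accumulation point is stationary, and

$$\varepsilon(X^{k+1})\le(\Lambda+1/\underline t)\|\Delta^k\|.$$

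An accumulation point exists, so $\Phi_k\to0$ by Theorem 1. Lemma 3 and (15) now give a constant $C'$ with $\Phi_{k+1}\le C'(\Phi_k-\Phi_{k+1})$ for all large $k$. Thus $\Phi_k$ decreases geometrically. By (15), $\|\Delta^k\|$ is bounded by a convergent geometric sequence, and the result follows. $\square$

The functions (3) fail this test even for $n=1$, $M=1$, $q=0$. From a small positive starting point with $z=w$, the iterates stay on the diagonal and satisfy $z^{k+1}\ge z^k-gh\,(z^k)^{2gh-1}$. Since $gh>1$, the convergence to zero is sublinear.

## 4 Quadratic merit functions

We first show that an exact quadratic yields solutions that vary continuously with $b$. The proof uses the polyhedral error bound technique of Robinson [14] and Luo and Tseng [9]. The additional point is to treat $b$ as a variable, which makes the constants independent of $b$.

**Lemma 4** *Let $(\Omega,f,\pi)$ be an exact polynomial merit function of degree at most two. There is a continuous map $\sigma$ on $\Omega\times\mathcal B$ such that $\sigma(\Omega,b)=\mathrm{SOL}(b)$ for every $b\in\mathcal B$.*

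**Proof:** Write $\Omega=\{X:GX\ge\omega\}$. For each set $J$ of rows of $G$, consider the polyhedron and the affine map

$$P_J=\{(X,b,\nu):X\in\Omega,\ G_JX=\omega_J,\ b\in\mathcal B,\ \nu\ge0\},\qquad E_J=\nabla_Xf(X,b)-G_J^T\nu.$$

We claim that there are $\delta,C>0$ such that, for every $J$ and at every point of $P_J$,

$$\|E_J\|\le\delta\quad\Rightarrow\quad f(X,b)\le C\|E_J\|^2. \tag{16}$$

The finitely many sets $E_J(P_J)$ are closed. So we can choose $\delta$ such that each of them that meets the closed ball of radius $\delta$ about the origin contains the origin. If $\|E_J\|\le\delta$ at $(X,b,\nu)\in P_J$, Hoffman's theorem gives a zero $(\bar X,\bar b,\bar\nu)\in P_J$ of $E_J$ within a fixed multiple of $\|E_J\|$ from this point.

Now $\bar X$ is stationary for the feasible vector $\bar b$, so $f(\bar X,\bar b)=0$. Since $f(\bar X,\cdot)$ is nonnegative on the whole space, $\nabla_bf(\bar X,\bar b)=0$. Also

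$$\nabla_Xf(\bar X,\bar b)^T(X-\bar X)=\bar\nu^TG_J(X-\bar X)=0.$$

Only the quadratic term remains in the Taylor expansion of $f(X,b)$ about $(\bar X,\bar b)$. This proves (16).

Let $\Lambda>0$ bound the norm of the constant Hessian of $f$. For $X^0\in\Omega$ and $b\in\mathcal B$, let $X^{k+1}$ be the projection of $X^k-\Lambda^{-1}\nabla_Xf(X^k,b)$ on $\Omega$. Put $f_k=f(X^k,b)$ and $\Delta^k=X^{k+1}-X^k$. The usual descent inequality is

$$f_k-f_{k+1}\ge\tfrac\Lambda2\|\Delta^k\|^2. \tag{17}$$

The optimality conditions of the projection give $\nabla_Xf(X^k,b)+\Lambda\Delta^k=G_J^T\nu$, where $\nu\ge0$ and $J$ is the active set at $X^{k+1}$. Hence $\|E_J(X^{k+1},b,\nu)\|\le2\Lambda\|\Delta^k\|$. By (16) and (17),

$$f_k-f_{k+1}\ge c\,\min\{1,f_{k+1}\},$$

where $c>0$ depends on neither $X^0$ nor $b$.

After at most $1+f_0/c$ steps we have $f_k\le1$, and from then on $f_{k+1}\le f_k/(1+c)$. By (17), the continuous maps $(X^0,b)\mapsto X^k$ converge uniformly on bounded subsets of $\Omega\times\mathcal B$. Their limit $X^\infty(X^0,b)$ is continuous and is a zero of $f(\cdot,b)$. It equals $X^0$ if $f(X^0,b)=0$. By (4), the map $\sigma(X,b)=\pi(X^\infty(X,b),b)$ has the required properties. $\square$

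We recall that $M$ is a P-matrix if and only if no $u\ne0$ satisfies $u_i(Mu)_i\le0$ for all $i$ [3, Theorem 3.3.4]. The class is closed under transposition.

**Theorem 3** *Let $R=0$ and let (6) hold. An exact polynomial merit function of degree at most two exists if and only if $M$ is a P-matrix. In that case $\|Fx-b\|^2+z^Tw$ is exact on $x\ge0$.*

**Proof:** Let $M$ be a P-matrix, let $b$ be feasible and let $x$ be a stationary point of $\|Fx-b\|^2+z^Tw$. For each $i$ there are three cases:

- if $z_i,w_i>0$, then $\alpha_i,\beta_i<0$;
- if exactly one of $z_i,w_i$ is positive, the corresponding component of $\xi$ is zero;
- if $z_i=w_i=0$, then $\alpha_i,\beta_i\ge0$.

So $\beta_i(M^T\beta)_i=-\alpha_i\beta_i\le0$ for all $i$, whence $\beta=\alpha=0$. The first case cannot occur, so $z^Tw=0$, and $r=0$ by (8). This is the argument of [5] for $g=h=1$.

Conversely, suppose that an exact merit function of degree at most two exists, and let $\sigma$ be given by Lemma 4. If $p=0$, condition (6) forces $y=0$ and $v=0$, so (1) is the LCP with data $(q,M)$. Its feasible vectors $q$ form a convex cone $\mathcal Q$ containing $\mathbb R^n_+$.

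Call a matrix complementary if its $i$-th column is the $i$-th column of the identity or of $-M$, for each $i$. If $q$ lies in the range of no singular complementary matrix, the LCP has finitely many solutions. Such vectors are dense in $\mathcal Q$. For each of them, $\sigma(\Omega,(q,0))$ is finite and connected, so it is a single point.

Hence, for any $X,X'\in\Omega$, the continuous maps $\sigma(X,(q,0))$ and $\sigma(X',(q,0))$ agree on a dense subset of $\mathcal Q$, and therefore on all of $\mathcal Q$. So no LCP with matrix $M$ has two solutions.

If $M$ were not a P-matrix, there would be $u\ne0$ with $u_i(Mu)_i\le0$ for all $i$. Its positive and negative parts $u^+$ and $u^-$ would be two different solutions $z$ for

$$q=(Mu)^+-Mu^+=(Mu)^--Mu^-.$$

This contradiction completes the proof. $\square$

Other links between the continuity of the solution map and P-matrices can be found in [7, 13].

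A degree smaller than two is never possible. A nonnegative affine $f$ does not depend on $b$, so a zero $X$ would give $\pi(X,b)\in\mathrm{SOL}(b)$ for all $b$. The nonnegative affine map $\pi(X,\cdot)$ would then be constant, although $F\pi(X,b)=b$. Together with Theorems 1 and 3, this gives the following result.

**Corollary 1** *Let $R=0$, let (6) hold and let $M$ be RS. The least degree of an exact polynomial merit function is two if $M$ is a P-matrix, and three otherwise.*

It matters that the degree is counted in $(X,b)$. For an LCP with a skew-symmetric matrix, $\|w-q-Mz\|^2+(q^Tz)^2$ is exact and is quadratic for each fixed $q$, but its degree is four.

## 5 Merit functions without additional variables

We now determine when the variables $s$ can be dispensed with in a function of the form (7). For $I\subseteq\{1,\dots,n\}$, consider the following condition on $M$:

$$\left.\begin{array}{ll}u_i(M^Tu)_i=0&\text{for all }i\\ (M^Tu)_i\le0&\text{for }i\in I\\ u_i\ge0&\text{for }i\notin I\end{array}\right\}\quad\Rightarrow\quad u\ge0,\quad M^Tu\le0. \tag{18}$$

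It is convenient to read (18) in terms of columns. Each of the $2n$ variables $z_i,w_i$ has a column $a_j$ in the matrix $[-M\ \ I_n]$. We call $z_i$ *marked* if $i\in I$, and $w_i$ *marked* if $i\notin I$. The other member of each pair is *unmarked*. A vector $u$ violates (18) exactly when all of the following hold:

- it is orthogonal to at least one column of every pair;
- $u^Ta_j\ge0$ for all marked columns;
- $u^Ta_j<0$ for some unmarked column.

**Theorem 4** *Let $R=0$, let (6) hold and let $M$ be RS. There is an exact merit function of the form (7) with $\deg\psi\le3$ if and only if (18) holds for some $I$. In that case the following function is exact:*

$$\|Fx-b\|^2+\sum_{i\in I}z_i^2w_i+\sum_{i\notin I}z_iw_i^2. \tag{19}$$

**Proof:** Suppose that (18) holds, that $b$ is feasible and that $x$ is a stationary point of (19). The three cases listed in the proof of Theorem 3 remain valid. By (9), $\alpha_i\beta_i=0$ for all $i$. Hence $z^Tw=0$ and $\xi^Tx=0$. The derivative of the cubic part with respect to a marked variable is $2z_iw_i=0$, so $\xi$ is nonnegative on the marked variables. Applying (18) to $u=\beta$ gives $\xi\ge0$, and $r=0$ by (8).

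Conversely, let (7) be an exact merit function with $\deg\psi\le3$. Taking $b=Fx$ in (4) shows that $\psi\ge0$ on the orthant, and that its zero set there is $\mathcal C=\{x\ge0:z^Tw=0\}$. In particular,

$$\nabla\psi(x)\ge0,\qquad x^T\nabla\psi(x)=0\qquad\text{for all }x\in\mathcal C. \tag{20}$$

The polynomial $\psi$ vanishes on every coordinate subspace that omits one variable of each pair. So each of its monomials is divisible by some $z_iw_i$, and

$$\psi(x)=\sum_{i=1}^nz_iw_i\,\ell_i(x)$$

with affine functions $\ell_i$. On $\mathcal C$ we have $\partial\psi/\partial w_i=z_i\ell_i$ and $\partial\psi/\partial z_i=w_i\ell_i$. By (20) and continuity, $\ell_i\ge0$ on $\mathcal C$. Since $\mathcal C$ contains every nonnegative coordinate half-axis, all coefficients of $\ell_i$ are nonnegative.

Moreover, $\ell_i>0$ at the point with $z_i=w_i=1$ and all other components zero. Hence $\ell_i$ is positive at the unit vector of $z_i$ or at that of $w_i$. We mark such a variable in each pair, and this defines a set $I$. By construction,

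$$x\in\mathcal C\text{ and a marked variable equals }1\quad\Rightarrow\quad\frac{\partial\psi}{\partial x_j}(x)>0\ \text{ for its partner }x_j. \tag{21}$$

Suppose that (18) fails for this $I$. We construct a stationary point with positive value for a feasible $b$. There are two cases.

**i) The marked columns are linearly dependent.** Then the column of some variable $w_i$ is outside their span. Let $d$ be the unit vector of this variable. Let $x^0$ equal one on the marked variables and zero elsewhere, and put $b^t=F(x^0+td)$. This vector is feasible for $t>0$.

Let $\mathcal T$ be the cone of vectors that vanish on the unmarked variables and are nonnegative on $(y,v)$. Choose $\bar d\in\mathcal T$ to minimize the $W$-norm of $F\bar d-Fd$. The minimum is attained because $F\mathcal T$ is closed. It is positive: by (6), $F\bar d=Fd$ would force the $y$ part of $\bar d$ to vanish, and would put the column of $w_i$ in the span of the marked columns.

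For small $t>0$, the point $x^t=x^0+t\bar d$ lies in the face of the orthant on which the unmarked variables vanish. This face is contained in $x^0+\mathcal T$ and $\psi$ is zero on it. So $x^t$ minimizes (7), with $b=b^t$, on this face, and its value is positive. By (21), the derivatives with respect to the unmarked variables have positive limits as $t\to0$. Hence $x^t$ is stationary on the orthant for small $t$.

**ii) The marked columns are linearly independent.** Among the vectors violating (18), choose $u$ with the fewest marked columns satisfying $u^Ta_j>0$. Let $J$ contain, from each pair, the marked variable if its column is orthogonal to $u$, and the unmarked variable otherwise. Then $u^Ta_j=0$ for all $j\in J$. We claim that

$$\eta^Ta_j\ge0\ \text{ for all }j,\quad \eta^Ta_j=0\ \text{ for }j\in J\qquad\Rightarrow\qquad\eta=0. \tag{22}$$

Indeed, a nonzero such $\eta$ has $\eta^Ta_j>0$ for some marked columns. These lie outside $J$, so $u^Ta_j>0$ for them. Let $\tau>0$ be the least of the corresponding ratios $u^Ta_j/\eta^Ta_j$. Then $u-\tau\eta$ violates (18) and is positive on fewer marked columns, against the choice of $u$.

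Let $e$ be a vector of ones. By (6), the linear program $\max\{u^TNy:y\ge0,\ e+Sy\ge0\}$ has an optimal solution $y^0$. Put $v^0=e+Sy^0$. By duality there is $\nu\ge0$ with

$$N^Tu+S^T\nu\le0,\qquad (y^0)^T(N^Tu+S^T\nu)=0,\qquad\nu^Tv^0=0.$$

Let $x^0\in\mathcal C$ equal one on $J$, zero on the other variables $z_i,w_i$, and $(y^0,v^0)$ on $(y,v)$. Put $\theta=(u,\nu)\ne0$. Then $F^T\theta$ vanishes on the support of $x^0$. It is negative only at unmarked variables whose partners are in $J$.

The point $Fx^0$ is interior to $\mathcal B$. Otherwise there would be $(\eta,\eta')\ne0$ such that $F^T(\eta,\eta')$ is nonnegative and orthogonal to $x^0$. Then $\eta=0$ by (22). It follows that $\eta'\ge0$ and $e^T\eta'=0$, so $\eta'=0$ as well.

Hence $b^t=Fx^0-tW^{-1}\theta$ is feasible for small $t>0$. For this right-hand side, (7) is positive at $x^0$ and has gradient $2tF^T\theta+\nabla\psi(x^0)$. By (20) and (21), $x^0$ is stationary for small $t$.

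Both cases contradict exactness, so (18) holds for $I$. $\square$

A symmetric PSD matrix satisfies (18) with $I=\emptyset$, because $u^TMu=0$ implies $Mu=0$. Skew-symmetric matrices, which are also PSD, behave in the opposite way.

**Corollary 2** *Let $R=0$, let (6) hold and let $M=-M^T\ne0$. The least degree of an exact merit function of the form (7) is four.*

**Proof:** The Natural Merit Function is exact by [5], so it is enough to violate (18) for each $I$. Let $a_k$ and $a_k'$ be the marked and unmarked columns of the $k$-th pair.

If $a_1,\dots,a_n$ are dependent, take $u\ne0$ orthogonal to all of them. One of $u$ and $-u$ has a negative component, and it violates (18).

Otherwise let $u^1,\dots,u^n$ be the dual basis of $a_1,\dots,a_n$, and put $T_{ik}=(u^i)^Ta_k'$. From

$$\sum_{k=1}^n\big(a_k(a_k')^T+a_k'a_k^T\big)=-(M+M^T)=0$$

we get $T=-T^T$. If $T$ were zero, all unmarked columns would vanish. They would then be the columns of $-M$, contrary to $M\ne0$. So $T_{ik}<0$ for some $i,k$. Since $T_{ii}=0$, the vector $u^i$ violates (18). $\square$

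## 6 Application to Bilinear Programming and to the LCP

Consider the disjoint bilinear program

$$\text{Minimize }\ c^T\zeta+d^Ty+\zeta^THy\quad\text{subject to}\quad A\zeta\ge a,\quad By\ge a',\quad\zeta,y\ge0.$$

In [5, section 3], a program of this type that has a global minimum is rewritten as the minimization of a linear function over the solutions of the GLCP with

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\quad N=\begin{bmatrix}H\\0\end{bmatrix},\quad R=0,\quad S=B,\quad q=\begin{bmatrix}c\\-a\end{bmatrix},\quad p=-a'.$$

The matrix $M$ is skew-symmetric, so it is RS and is not a P-matrix. By Theorem 2, the iteration (10) converges linearly to a solution of this GLCP whenever it is feasible.

Suppose further that $A\ne0$ and that the constraint set of $y$ is nonempty and bounded, so that (6) holds. With $(c,a,a')$ as the varying data, Corollaries 1 and 2 apply. The quartic functions of [5] have the least degree among exact functions of the form (7). The cubic (5) has the least degree among all exact polynomial merit functions.

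A feasible LCP with a RS matrix is solved directly by (10). For an arbitrary matrix, [5, section 4] associates with a feasible LCP a feasible GLCP that has $R=0$ and a skew-symmetric matrix. A solution of that GLCP solves the LCP if its distinguished variable $\lambda_0$ is less than one. Theorem 2 applies to this GLCP too, but it gives no control over the limit of $\lambda_0$. In the same way, it does not guarantee a global minimum of the bilinear program.

## 7 Conclusions

For the LCP with a RS matrix, and more generally for the GLCP with a RS matrix, $R=0$ and condition (6), the least degree of an exact polynomial merit function is as follows.

| Matrix $M$ | Any form, additional variables allowed | Form (7) |
|---|---|---|
| P-matrix | 2 | 2 |
| Not a P-matrix, (18) holds for some $I$ | 3 | 3 |
| (18) fails for every $I$ | 3 | 4 |

Every entry is attained with nonnegativity as the only constraint. The cubic (5) is exact in all three rows, and on feasible problems it gives global linear convergence of the projected gradient method.

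Two questions are left open. We do not know how many of the $n$ additional variables are needed in the worst case. We also do not know whether a cubic in the original variables that is not of the form (7) can be exact for every RS matrix. Finally, we have made no computational experiments, and a numerical comparison of (5) with the functions (3) would be useful.
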